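# Growth Replaces Labels in Proactive Memory Recall

Claude

*Autonomous unpublished manuscript*

## Abstract

An assistant with $N$ memories and false-alarm budget $\alpha$ can let only about a fraction $\alpha/N$ of irrelevant comparisons pass. Its own history is a poor reference for this rate, because truly related pairs of messages also make up a fraction of order $1/N$. We show that the order of the history separates the two kinds of pair. Our model has independent hidden threads of bounded size, arbitrarily interleaved, and places no assumption on the scores. One unlabelled history determines the recall of every matcher in a class of size $2^d$, up to a single common factor. On the scale of match counts, the minimax error is $d^{1/3}N^{2/3}$ up to logarithms, and the error falls to about $\sqrt{dN}$ for matchers without hubs. The common factor is known if the user's need for memories is steady, and it can be estimated if the class contains some precise matcher. In either case a gate can learn both its score and its threshold without labels. It keeps false alarms at $\alpha+o(1)$ on the actual store and asymptotically reaches the recall of a matcher tuned with labels to the same per-item budget. The order is necessary. There are users on whom this gate makes no errors, while any valid gate that ignores order hits at most $\alpha+\sqrt{3\alpha/2}+o(1)$.

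## 1 Introduction

When a user's fifth message resembles the second, there is probably a reason. When the five-thousandth resembles some earlier one, it may well be an accident. An assistant that volunteers memories has to tell these cases apart, and the user seldom says which was which.

Chen and Wang [1] showed that accidents force the gate of such an assistant to a per-item false-positive rate of about $\alpha/N$. To find this operating point without labels, their cue-swap gate ranks the current message among earlier ones. But earlier messages often have relevant memories of their own, and the ranking counts those as accidents. With references from the same LoCoMo conversation, they report a hit rate of $3.5\%$ at $N=256$, against $13\%$ with labels. References from other conversations lose false-alarm control. So can a user's own history teach a gate what labels would?

It can, by means of the price of scale itself. Doubling a history multiplies its chance matches by four. If the user returns to old subjects at a steady rate, it multiplies the true matches by two. This gives two equations for two unknowns. The difficulty is that all $N^2$ comparisons come from only $N$ messages, and one hub, a message that matches many others, can swamp both equations.

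Our results are as follows.

- **Identification.** A contrast between the history and its first half estimates the recall of every matcher, up to one factor that does not depend on the matcher (Theorem 1). This suffices to learn the best trade-off between recall and false matches, whether or not the user is steady (Corollary 2).
- **Method.** The growth gate selects a score and a threshold from the history alone. Its finite-sample guarantee is conditional on the store (Theorem 3). It approaches label-tuned recall (Corollary 4), at the root-$N$ rate up to logarithms when the competing matcher has no hubs (Corollary 5).
- **Necessity.** No gate achieves this while ignoring order, and none achieves it while staying valid for every interleaving (Theorem 6).
- **Optimality.** The error $d^{1/3}N^{2/3}$ cannot be improved beyond logarithmic factors (Theorem 7).

## 2 Related work

**Proactive memory.** Chen and Wang [1] identify the optimal gate when the laws of relevant and irrelevant memories are known. For the cue-swap gate they prove a marginal false-alarm bound, assuming that the reference scores are exchangeable with a null cue's or dominate such scores. They give no guarantee on its hit rate. Here the laws are unknown, every past message may have relevant memories, and both errors are bounded.

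**Contaminated samples.** Two unlabelled samples with different class proportions can stand in for labels [3, 4, 5]. Our contrast is their linear identity, applied to early pairs and to all pairs. The facts that contamination preserves the ranking of classifiers, and that a smallest ratio estimates a mixing proportion, also come from this literature [2, 4]. Its error bounds do not reach our setting. For example, the bound of [5] assumes independent examples and divides by the difference of the class proportions, here of order $1/N$. It would not tend to zero even with $N^2$ independent pairs. Similarity learning under a false-positive constraint, with labels, is studied in [6].

**Linkage without labels.** Record linkage estimates false matches from models of comparison vectors [7], of scores [8] or of link counts [9], or from synthetic records that must follow the true distribution [10]. Learning with hidden correspondences assumes a given graph of candidate pairs [11]. We use arrival order in place of such information.

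**Counting coincidences.** That accidental coincidences scale quadratically and true ones linearly is familiar from coincidence counting in physics. To control hubs, we smooth the degree-capped edge count introduced for node privacy by Kasiviswanathan et al. [12]. The main new step is that this nonlinear count still splits into a true part and a quadratically scaling chance part (Lemma 9).

## 3 Proactive recall from an unlabelled history

The user has sent messages $Z_1,\dots,Z_N$, with $N$ even, and all are stored. An unknown partition divides the times $1,\dots,N$ into *threads* of size at most $r$. Only the bound $r$ is known. Two messages are *related* if they share a thread. We assume:

- (A1) different threads are independent;
- (A2) every message has law $\mu$, and every ordered pair of distinct related messages has law $P$.

Both laws are unknown. The assumptions hold, for example, if each thread draws a topic and then conditionally independent messages about it.

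**Matchers.** A *matcher* is a measurable function $h(c,z)\in\{0,1\}$ of a cue and a memory. It may be a thresholded cosine, a thresholded cross-encoder or a language model's verdict on the pair. Its *recall* is $P(h)=\int h\,dP$ and its per-item false-positive rate is $q(h)=\iint h\,d\mu\,d\mu$. We fix a finite class $\mathcal H$ in advance. If the parameters and the threshold take $d$ bits, then $|\mathcal H|\le2^d$.

A *match* is an ordered pair $(t,j)$ with $t\ne j$ and $h(Z_t,Z_j)=1$. Write the number of matches as
$$M(h)=T(h)+V(h),$$
where $T$ counts related pairs and $V$ unrelated ones. Only the sum is observed. Let $\Delta(h)$ be the largest in-degree or out-degree in the graph of matches.

With labels, an assistant could maximise recall subject to $V(h)\le\alpha N$. This is the per-item rate $\alpha/N$, and it is our benchmark.

**Timing.** Let $\ell$ be the number of ordered related pairs, and $\ell'$ the number inside the first half. Put
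$$\Gamma=4\ell'-\ell .$$
The user is *steady* if $2\ell'-\ell=o(N)$, so that $\Gamma=\ell+o(N)$. This says that an average turn has as many relevant earlier memories in the second half as in the first. It does not restrict how old those memories are.

**The next turn.** A *null cue* is drawn from $\mu$, independently of the history. For a *positive cue*, a position $J$ is drawn from a fixed distribution $\pi$. Given the history and $J=j$, the cue has a law $\kappa_j$ that depends only on the thread of $j$, and the cue and $Z_j$ have joint law $P$.

$\mathrm{FA}$ is the probability of speaking on a null cue. $\mathrm{Hit}$ is the probability of bringing up a memory from the thread of $J$ on a positive cue. Both are conditional on the history.

## 4 Theory: growth as supervision

Let $M'$ count the matches inside the first half. Chance matches nearly cancel in $4M'-M$, whose mean is about $\Gamma P(h)$. This statistic need not concentrate. One memory that matches every cue moves it by about $+N$ or $-N$, according to the half in which that memory arrives.

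We therefore limit how much any message can contribute. Let $\psi(y)=e^y-1$. Give each match among the first $n$ messages a weight $x_{tj}\in[0,1]$, and write $x_t^+=\sum_jx_{tj}$ and $x_t^-=\sum_jx_{jt}$. The *capped count* is the value of the concave program
$$F_n(L)=\max_x\Big\{\sum_{t,j}x_{tj}-\frac n{N^2}\sum_{t\le n}\big[\psi(x_t^+/L)+\psi(x_t^-/L)\big]\Big\}.$$

Fix $\delta\in(0,1)$ and set
$$w=r^2\ln N\,\ln\frac{N|\mathcal H|}\delta,\qquad \bar M=M(h)+N,\qquad k=\min\big\{\Delta(h)+1,\ \lceil(\bar M/w)^{1/3}\rceil\big\}.$$
Throughout we assume $N\ge\max(16,w)$. With $C_0$ a sufficiently large absolute constant, define
$$D(h)=4F_{N/2}(rk)-F_N(2rk),\qquad \varepsilon(h)=C_0\sqrt{kw\bar M}.$$
Neither quantity uses labels. All proofs are in Appendix A.

**Theorem 1 (Recall without labels).** *With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*
$$|D(h)-\Gamma P(h)|\le\varepsilon(h),\qquad |T(h)-\ell P(h)|\le\varepsilon(h).$$

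For a matcher with $O(N)$ matches,
$$\varepsilon(h)=O\Big(\min\big\{w^{1/3}N^{2/3},\ \sqrt{(\Delta(h)+1)\,wN}\big\}\Big).$$
This is $o(N)$ whenever $w=o(N)$. For a steady user, $D$ then estimates the number of true matches and $M-D$ the number of false ones. In general only the number $\ell/\Gamma$ is missing, and it is the same for all matchers.

That number is not needed to find the good matchers. The next result assumes only that an early part of the history has a positive density of related pairs.

**Corollary 2 (The whole trade-off).** *Let $0<\rho\le1$ and $I=\lceil\log_2(2r/\rho)\rceil$, and let $2^I$ divide $N$. Suppose the first $N/2^I$ messages contain at least $\rho N/2^I$ ordered related pairs. Let $D^*(h)$ be the largest value of $D(h)$ over the prefixes of lengths $N/2^i$, $0\le i<I$. Let $h_B$ maximise $D^*$ subject to $M\le B$. With probability at least $1-I\delta$, for every $h\in\mathcal H$ with $V(h)\le N$, the choice $B=M(h)$ gives*
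$$P(h_B)\ge P(h)-C(w/N)^{1/3},\qquad \frac{V(h_B)}N\le\frac{V(h)}N+C(w/N)^{1/3},$$
*where $C$ depends only on $r$ and $\rho$.*

### 4.1 The growth gate

To choose a point on this trade-off, the gate takes a value $\gamma$ in place of $\ell/\Gamma$.

> **Algorithm 1** Growth gate, one decision. Default: $\gamma=1$.
>
> **Input:** cue $c$; history; class $\mathcal H$; level $\alpha\in(0,1)$; factor $\gamma\ge0$.
>
> 1. For each $h\in\mathcal H$, compute $\underline D(h)=D(h)-\varepsilon(h)$.
> 2. Call $h$ *admissible* if $M(h)-\gamma\underline D(h)+2\varepsilon(h)\le\alpha N$. If none is, say nothing.
> 3. Let $\hat h$ be an admissible matcher with the largest $\underline D$.
> 4. Bring up any memory with $\hat h(c,Z_j)=1$, if there is one.

**Theorem 3 (Growth gate).** *With probability at least $1-2\delta$, the bounds of Theorem 1 and the following statements hold simultaneously for all $\gamma\ge0$. Put $\alpha_\gamma=\alpha+(\gamma\Gamma-\ell)_+/N$.*

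*(i) $\mathrm{FA}\le\alpha_\gamma$.*

*(ii) Let $\Gamma>0$, and let $h\in\mathcal H$ satisfy $V(h)+(\ell-\gamma\Gamma)_++(3+2\gamma)\varepsilon(h)\le\alpha N$. Then, for an absolute constant $C$,*
$$P(\hat h)\ge P(h)-\frac{2\varepsilon(h)}\Gamma,\qquad \mathrm{Hit}\ge P(\hat h)-\alpha_\gamma-C\Big(w\sum_j\pi_j^2\Big)^{1/2}.$$

The term $\alpha_\gamma$ in the hit rate pays for turns on which an irrelevant memory passes together with the relevant one.

With $\gamma=1$ we have $\mathrm{FA}\le\alpha$ whenever $\ell'\le\ell/2$. A user whose need for memories rises over time therefore only makes the gate conservative. With $\gamma=1/3$ we have $\mathrm{FA}\le\alpha$ for every interleaving, since $\ell'\le\ell$.

The factor can also be estimated from the history, by
$$\hat\gamma=\min\Big\{\frac{M(h)+\varepsilon(h)}{\underline D(h)}:\ h\in\mathcal H,\ \underline D(h)>0\Big\}.$$

**Corollary 4 (Label-tuned recall).** *Fix $r$, $\alpha$ and $\rho>0$, and let $N\to\infty$ with $w=o(N)$ and $\Gamma\ge\rho N$. Suppose the event of Theorem 3 holds, and that either*

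*(a) the user is steady and $\gamma=1$; or*

*(b) some $h_0\in\mathcal H$ has $V(h_0)+\varepsilon(h_0)=o(NP(h_0))$, and $\gamma=\hat\gamma$.*

*Then $\alpha_\gamma=\alpha+o(1)$, and*
$$P(\hat h)\ge\max\{P(h):h\in\mathcal H,\ V(h)\le(\alpha-o(1))N\}-o(1).$$

Case (b) does not require steadiness. It asks for one matcher whose matches are almost all true, such as a very strict threshold. Its recall may be small, and the gate need not know which matcher it is.

**Corollary 5 (No hubs).** *Fix $r$, $\rho>0$ and $\Lambda$. Let $\ell\ge\rho N$, $|2\ell'-\ell|\le\sqrt N\ln N$, $\gamma=1$ and $\delta=1/N$. Put $\eta=\ln N\sqrt{\ln(N|\mathcal H|)/N}$. There is $C=C(r,\rho,\Lambda)$ with the following property. Suppose a fixed $h\in\mathcal H$ has $q(h)\le(\alpha-C\eta)/N$, and that $\int h(c,\cdot)\,d\mu$ and $\int h(\cdot,c)\,d\mu$ are at most $\Lambda/N$ for $\mu$-almost every $c$. Then, with probability at least $1-4/N$,*
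$$\mathrm{FA}\le\alpha+C\eta,\qquad P(\hat h)\ge P(h)-C\eta .$$

Only the competitor $h$ has to be free of hubs. By Markov's inequality, the likelihood-ratio matcher $\mathbf 1\{dP/d(\mu\otimes\mu)\ge N/\Lambda\}$ always is. By the Neyman–Pearson lemma, it has the largest recall at its per-item rate.

### 4.2 Bounds for every gate

Now let a gate be any randomised rule that reads the history and the cue. Call it *order-blind* if permuting the history leaves its probability of speaking unchanged. Examples are fixed thresholds, standardisation against the store, and tail fits to the store. Another is the cue-swap gate with randomly drawn references and one message per session.

**Theorem 6 (Order is necessary).** *Let messages lie in $[0,1]$, and let $N\to\infty$ through multiples of $4$. Suppose a gate either*

*(a) is order-blind and has $\mathbb E\,\mathrm{FA}\le\alpha$ in every model with $r=1$; or*

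*(b) has $\mathbb E\,\mathrm{FA}\le\alpha$ in every model with $r\le2$.*

*Then there is a steady user with $r\le2\ln N$, $\ell\ge N/2$ and uniform $\pi$, for whom $h=\mathbf 1\{c=z\}$ has $P(h)=1$ and $q(h)=0$, and yet*
$$\mathbb E\,\mathrm{Hit}\le\alpha+\sqrt{3\alpha/2}+o(1).$$

On these users Algorithm 1, with $\mathcal H=\{h\}$, $\gamma=1$ and $\delta=1/N$, has $\mathrm{FA}=0$ and $\mathrm{Hit}=1$ with probability tending to one. All it knows about the time of a message is the half that contains it. Part (b) shows that some hypothesis like those of Corollary 4 is unavoidable.

**Theorem 7 (The exponent is optimal).** *There is $c>0$ with the following property. For every multiple $N$ of $16$ and every integer $1\le d\le cN$, there is a class of $2^d$ matchers such that, for every estimator $\hat D$, some model with $r=2$ and $\Gamma=\ell=N/4$ gives*
$$\mathbb P\Big(\max_hM(h)\le N\ \text{ and }\ \max_h|\hat D(h)-\Gamma P(h)|\ge c\,d^{1/3}N^{2/3}\Big)\ge\frac15 .$$

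With labels, Hoeffding's inequality gives error $O(\sqrt{dN})$ in these models. So in the worst case, doing without labels changes the error in recall from $(d/N)^{1/2}$ to $(d/N)^{1/3}$. By Theorem 1, hubs account for this gap.

## 5 Design implications

The theorems suggest three practices.

1. **Keep arrival times.** Pooling the history can destroy the only evidence that separates recurrence from coincidence.
2. **Subtract true matches before setting a threshold.** Otherwise a user who often returns to old subjects uses up the false-alarm budget on correct reminders.
3. **Spend scarce labels on one number.** The history already ranks matchers by recall. The number of true matches of any one matcher with substantial recall gives $\ell/\Gamma\approx T/D$, which calibrates them all.

## 6 Limitations

We report no experiments. The constants are not optimised, and we do not claim that the bounds are numerically useful at $N=2048$. Algorithm 1 enumerates $\mathcal H$, which is feasible for a grid of thresholds but not for the weights of a network.

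The model equates relevance with statistical dependence, and it excludes drift in $\mu$ or $P$. Our benchmark limits the number of irrelevant memories that pass. When they cluster on a few cues, tuning directly to the false-alarm rate, as the oracle of [1] does, permits a lower threshold. The bound on the hit rate loses an additive $\alpha$ and needs $\pi$ to be spread over many positions. Theorem 7 concerns the estimation of recall and is not a lower bound on the regret of a gate.

## Appendix A. Proofs

In the lemmas $h$ is fixed and $n\in\{N/2,N\}$. We write $M_n$ for the number of matches among the first $n$ messages. Unless stated otherwise, $C$ is an absolute constant that may change from line to line. Note that $w\le N$ and $N\ge16$ imply $r\le N/4$.

**Lemma 8.** *$F_n(L)$ is nondecreasing in $L$ and lies in $[0,M_n]$. Also $F_n(L+2r)-F_n(L)\le2rM_n/L$. If $\Delta(h)\le L$, then $F_n(L)\ge M_n-4$.*

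*Proof.* The first sentence is immediate. For the second, multiply optimal weights for $L+2r$ by $L/(L+2r)$. At scale $L$ they have the same penalty as before, and their sum falls by at most $2rM_n/L$. For the third, weight every match by $1$. The penalty is then at most $2(e-1)n^2/N^2<4$. ∎

For measurable $0\le x\le h$, let $x^+(c)=\int x(c,\cdot)\,d\mu$ and $x^-(c)=\int x(\cdot,c)\,d\mu$. The population version of the capped count is
$$\varphi(\theta)=\sup_{0\le x\le h}\Big\{\iint x\,d\mu\,d\mu-\frac1{N^2}\int\big[\psi(x^+/\theta)+\psi(x^-/\theta)\big]\,d\mu\Big\}\ \ge0 .$$

**Lemma 9.** *Let $\ell_n$ be the number of ordered related pairs among the first $n$ messages. For every $L>0$,*
$$\mathbb EF_n(L)\le\ell_nP(h)+n^2\varphi(L/n),$$
$$\mathbb EF_n(L+2r)\ge\ell_nP(h)+n(n-r)\varphi(L/n)-2 .$$

*Proof.* For the upper bound, take optimal weights and set those of related pairs to zero. This lowers the objective by at most the number of related matches, which has mean $\ell_nP(h)$. Call the remaining weights $x_{tj}$, with value zero on non-matches, and define
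$$\bar x(c,z)=\frac1{n^2}\sum_{(t,j)\text{ unrelated}}\mathbb E[x_{tj}\mid Z_t=c,\,Z_j=z].$$
Unrelated pairs have law $\mu\otimes\mu$. So we may take $0\le\bar x\le h$, and
$$n^2\iint\bar x\,d\mu\,d\mu=\mathbb E\sum_{t,j}x_{tj},\qquad n\bar x^+(c)=\frac1n\sum_t\mathbb E[x_t^+\mid Z_t=c].$$
Jensen's inequality gives $n\int\psi(n\bar x^+/L)\,d\mu\le\sum_t\mathbb E\psi(x_t^+/L)$, and likewise for in-degrees. The expected objective of the remaining weights is therefore at most $n^2$ times the population objective of $\bar x$ at $\theta=L/n$.

For the lower bound, fix a function $0\le x\le h$ and put $L'=L+2r$. Weight related matches by $1$ and unrelated pairs by $x(Z_t,Z_j)$. Let $n_t\ge n-r$ be the number of messages in the prefix that are unrelated to $t$.

Given $Z_t=c$, the sum $x_t^+$ is at most $r$ plus one independent term in $[0,r]$ for each other thread. These terms have total mean $n_tx^+(c)$. Since $e^{r/L'}\le L'/(L+r)$, convexity gives $\mathbb Ee^{Y/L'}\le\exp(\mathbb EY/(L+r))$ for each such term $Y$. Hence
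$$\mathbb E\big[e^{x_t^+/L'}\mid Z_t=c\big]\le\frac{L'}{L+r}\exp\frac{n_tx^+(c)}{L+r}.$$
Apply $e^{\beta y}\le1+\beta\psi(y)$ with $y=nx^+(c)/L$ and $\beta=n_tL/(n(L+r))\le1$. As $LL'\le(L+r)^2$, we get
$$\mathbb E\big[\psi(x_t^+/L')\mid Z_t=c\big]\le1+\frac{n_t}n\,\psi\big(nx^+(c)/L\big).$$
The same holds for in-degrees. Summing over $t$, the expected objective is at least $\ell_nP(h)-2$ plus $\sum_tn_t$ times the population objective of $x$. Now take the supremum over $x$ and use $\varphi\ge0$. ∎

We use the following case of the inequality of McDiarmid and Reed [13]. Let $Y\ge0$ be a function of independent variables, and let $Y_i$ not depend on the $i$-th variable. If $0\le Y-Y_i\le1$ and $\sum_i(Y-Y_i)\le8Y$, then
$$\mathbb P(|Y-\mathbb EY|\ge t)\le2\exp\Big(-\frac{t^2}{16(\mathbb EY+t)}\Big).$$
Solving for $t$ and using $\mathbb EY\le Y+|Y-\mathbb EY|$ shows that, with probability at least $1-2e^{-u}$,
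$$|Y-\mathbb EY|\le4\sqrt{u\min(Y,\mathbb EY)}+32u.\tag{1}$$

**Lemma 10.** *Let $1\le L\le4N^2$, $b=rL\ln N$ and $F=F_n(L)$. With probability at least $1-2e^{-u}$,*
$$|F-\mathbb EF|\le C\sqrt{bu\,(\min(F,\mathbb EF)+2)}+Cbu .$$

*Proof.* Let $x$ be optimal, with total weight $X$. If $x_t^+>0$, lowering a positive weight out of $t$ cannot increase the objective. So $ne^{x_t^+/L}/(N^2L)\le1$, which gives $x_t^+\le L\ln(8N^3)\le4L\ln N$. The same bound holds for $x_t^-$.

The penalty of $x$ is at most $X$, because $F\ge0$. Since $\psi(y/2)\le\psi(y)/4+1$, the weights $x/2$ show that $F\ge X/2-X/4-2$. Thus $X\le4(F+2)$.

Let $F^{(i)}$ be the capped count after deleting all matches that touch thread $i$. It does not depend on that thread. The difference $F-F^{(i)}$ is nonnegative and at most the $x$-weight of the deleted matches, which is at most $8b$. A match touches at most two threads, so $\sum_i(F-F^{(i)})\le2X\le8(F+2)$. Apply (1) to $Y=(F+2)/(8b)$. ∎

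**Proof of Theorem 1.** Take $u=\ln(16N|\mathcal H|/\delta)$. For every $h$ and every integer $1\le k\le N$, put $L=rk$ and apply Lemma 10 to
$$F_{N/2}(L),\quad F_{N/2}(L+2r),\quad F_N(2L),\quad F_N(2L+2r).$$
In each case $bu\le8kw$. Apply (1) also to $T(h)/r^2$, a sum over threads of independent terms in $[0,1]$. All these bounds hold together with probability at least $1-\delta$.

On this event, fix $h$ and take the value of $k$ used in $D(h)$. Expectations below are evaluated at this $k$, treated as a constant. Write $s=\sqrt{kw\bar M}$. Since $kw\le2\bar M$, each of the four capped counts is within $Cs$ of its mean, and these means are at most $C\bar M$. Likewise $|T(h)-\ell P(h)|\le Cs$.

By monotonicity in $L$, $D(h)$ lies between
$$D^-=4F_{N/2}(L)-F_N(2L+2r)\quad\text{and}\quad D^+=4F_{N/2}(L+2r)-F_N(2L).$$
Put $\Phi=N^2\varphi(2L/N)$. Both prefixes lead to this same population value in Lemma 9, so
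$$\mathbb ED^-\le\Gamma P(h)+\frac rN\Phi+2,\qquad \mathbb ED^+\ge\Gamma P(h)-\frac{2r}N\Phi-8 .$$
Lemma 9 also gives $\Phi\le2(\mathbb EF_N(2L+2r)+2)\le C\bar M$. Since $\bar M\le N^2$, we have $r\Phi/N\le Cr\sqrt{\bar M}\le Cs$. Therefore
$$|D(h)-\Gamma P(h)|\le D^+-D^-+Cs .$$
If $k=\Delta(h)+1$, Lemma 8 gives $D^+-D^-\le20$. Otherwise $k^3\ge\bar M/w$, and Lemma 8 gives $D^+-D^-\le9\bar M/k\le9s$. ∎

**Proof of Corollary 2.** Constants here depend on $r$ and $\rho$. We may assume that every prefix used has length at least $\max(16,w)$, since otherwise the claim holds by enlarging $C$.

Let $\Gamma_i$ be the value of $\Gamma$ on the prefix of length $N/2^i$, and let $\Gamma^*=\max_{i<I}\Gamma_i$. Telescoping and $\ell\le(r-1)N$ give
$$\sum_{i<I}4^i\Gamma_i=4^I\ell_{N/2^I}-\ell\ge2^I\rho N-rN\ge2^{I-1}\rho N .$$
As $\sum_{i<I}4^i\le4^I/3$ and $2^I\le4r/\rho$, it follows that $\Gamma^*\ge3\rho^2N/(8r)$.

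Apply Theorem 1 to each prefix. Every matcher with at most $rN$ matches then has $|D^*-\Gamma^*P|\le\bar\varepsilon$ and $|T-\ell P|\le\bar\varepsilon$, where $\bar\varepsilon=Cw^{1/3}N^{2/3}$. This covers both $h$ and $h_B$. From $D^*(h_B)\ge D^*(h)$ we get $P(h_B)\ge P(h)-2\bar\varepsilon/\Gamma^*$. From $M(h_B)\le M(h)$ we get
$$V(h_B)-V(h)\le T(h)-T(h_B)\le2\bar\varepsilon+2\ell\bar\varepsilon/\Gamma^* .\qquad∎$$

It remains to pass from matches inside the history to errors on the next turn. Let $\nu(c)$ be the number of threads that hold a memory matched by the cue $c$. Let $\nu_j(c)$ be the same count without the thread of $j$. Put
$$g(m)=2(1-2^{-m}),\qquad A(h)=\int g(\nu)\,d\mu .$$
For integers $m\ge0$ we have $\mathbf 1\{m\ge1\}\le g(m)\le m$.

**Lemma 11.** *Let each random probability measure $\kappa_j$ depend only on the thread of $j$, with $\mathbb E\kappa_j=\mu$. Let $\sigma^2=r\sum_j\pi_j^2$. With probability at least $1-2e^{-u}$,*
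$$\Big|\sum_j\pi_j\int g(\nu_j)\,d\kappa_j-A(h)\Big|\le\sigma\big(1+\sqrt{8u}\big).$$

*Proof.* Colour the threads red or blue by independent fair coins. Let $U$ be the set of cues that match a blue memory, and put
$$Y_{\rm red}=\sum_{j\text{ red}}\pi_j\big(\kappa_j(U)-\mu(U)\big).$$
Given the history, the probability that $j$ is red and $c\in U$ equals $g(\nu_j(c))/4$. Hence $Y=\sum_j\pi_j\int g(\nu_j)\,d(\kappa_j-\mu)$ is the average of $4Y_{\rm red}$ over colourings.

Given the colouring and the blue threads, $Y_{\rm red}$ is a sum of independent centred terms, one for each red thread. Each term ranges over an interval whose length is the $\pi$-mass of its thread. The squares of these masses sum to at most $\sigma^2$. Hoeffding's lemma and Jensen's inequality give $\mathbb Ee^{tY}\le e^{2t^2\sigma^2}$. So $|Y|\le\sigma\sqrt{8u}$ with the stated probability.

Finally, $g(\nu)-g(\nu_j)$ equals $2^{1-\nu}$ when $j$ lies in one of the $\nu$ matched threads, and is zero otherwise. Thus $0\le\sum_j\pi_j(g(\nu)-g(\nu_j))\le\nu2^{1-\nu}\sigma\le\sigma$ for every cue. Integrating against $\mu$ completes the proof. ∎

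**Proof of Theorem 3.** Keep $u$ as in the proof of Theorem 1. We use three bounds for each $h$, which together fail with probability at most $\delta$.

- Lemma 11, with uniform weights and $\kappa_j$ the point mass at $Z_j$, gives $NA(h)\le V(h)+\varepsilon(h)$.
- Lemma 11, with the laws of the positive cue, shows that this cue matches a memory outside its thread with conditional probability at most $A(h)+C(w\sum_j\pi_j^2)^{1/2}$.
- Hoeffding's inequality over threads shows that the positive cue matches $Z_J$ with conditional probability at least $P(h)-C(w\sum_j\pi_j^2)^{1/2}$.

Intersect these events with that of Theorem 1, on which $\underline D\le\Gamma P$. For $\hat h$, admissibility gives
$$NA\le M-\ell P+2\varepsilon\le M-\gamma\underline D+2\varepsilon+(\gamma\Gamma-\ell)P\le\alpha_\gamma N .$$
Since $\mathrm{FA}\le A(\hat h)$, this proves (i).

For $h$ as in (ii),
$$M-\gamma\underline D+2\varepsilon\le V+(\ell-\gamma\Gamma)P+(3+2\gamma)\varepsilon\le\alpha N,$$
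so $h$ is admissible. Hence
$$\Gamma P(\hat h)\ge\underline D(\hat h)\ge\underline D(h)\ge\Gamma P(h)-2\varepsilon(h).$$
The gate hits whenever $Z_J$ passes and no memory of another thread does. The second and third bounds above, with $A(\hat h)\le\alpha_\gamma$, give the stated hit rate. ∎

**Proof of Corollary 4.** Every $h$ with $V(h)\le N$ has $\bar M\le(r+1)N$, so $\varepsilon(h)=o(N)$ uniformly over such $h$. By Theorem 3 it suffices to show $\gamma\Gamma-\ell=o(N)$, which also makes $\gamma$ bounded. In case (a) this is steadiness.

In case (b), every $h$ satisfies $M+\varepsilon\ge\ell P$ and $\underline D\le\Gamma P$, so $\hat\gamma\Gamma\ge\ell$. For large $N$ we have $\Gamma P(h_0)\ge4\varepsilon(h_0)$. Evaluating the ratio at $h_0$ then gives
$$\hat\gamma\Gamma-\ell\le\frac{\Gamma V(h_0)+2(\Gamma+\ell)\varepsilon(h_0)}{\Gamma P(h_0)-2\varepsilon(h_0)}=o(N).\qquad∎$$

**Proof of Corollary 5.** Constants here depend on $r,\rho,\Lambda$. We may assume that $\eta$ is small, since otherwise no $h$ meets the hypothesis. Then $w\le N$, $|\Gamma-\ell|\le2\eta N$ and $\Gamma\ge\rho N/2$.

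Given $Z_t$, each degree of $t$ is at most $r+S$, where $S$ is a sum of independent terms in $[0,r]$ with total mean at most $\Lambda$. Thus $\mathbb Ee^{S/r}\le e^{2\Lambda/r}$. With probability at least $1-1/N$ we therefore have $\Delta(h)\le L$, for a deterministic $L=O(\ln N)$.

Also $\mathbb EF_N(L)\le\mathbb EM(h)\le\ell P(h)+N^2q(h)=O(N)$. By Lemma 8, and Lemma 10 with $u=\ln(2N)$,
$$M(h)\le F_N(L)+4\le\ell P(h)+N^2q(h)+O(\eta N)$$
outside a further event of probability $1/N$. It follows that $\varepsilon(h)=O(\eta N)$. On the event of Theorem 3 we then have $V(h)\le N^2q(h)+O(\eta N)$, so part (ii) of that theorem applies to $h$ when $C$ is large. Part (i) gives the bound on $\mathrm{FA}$. ∎

**Proof of Theorem 6.** We build one random history and read it in two ways. In case (a), start from $N$ singleton threads. In case (b), split the first half into $N/4$ pairs and leave the second half as singletons. Give each thread an independent uniform tag in $\{1,\dots,N\}$. Draw $U_1,\dots,U_N$ independently and uniformly from $[0,1]$, and let every message with tag $a$ equal $U_a$.

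*First reading: equal messages in different threads are accidents.* Given the $U_a$, this is a model in which the gate is valid, with $\mu$ uniform on $\{U_1,\dots,U_N\}$. Let $f_a$ be the gate's probability of speaking on the cue $U_a$, and $n_a$ the number of messages with tag $a$. For an independent uniform tag $a$,
$$\mathbb Ef_a\le\alpha,\qquad\mathbb En_a=1,\qquad\operatorname{Var}n_a\le3/2 .$$
On the cue $Z_J$ with $J$ uniform, the gate speaks with probability
$$\mathbb E[n_af_a]=\mathbb Ef_a+\mathbb E[(n_a-1)f_a]\le\alpha+\sqrt{3\alpha/2}.\tag{2}$$
This Cauchy–Schwarz step is the one used in [1, Theorem 6].

*Second reading: all equal messages are related.* Given the tags, the classes of equal tags are threads that satisfy (A1) and (A2). Now $\mu$ is uniform on $[0,1]$, $P$ is supported on the diagonal, and $Z_J$ is a positive cue. Equality has recall $1$ and false-positive rate $0$.

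The events that two original threads share a tag are pairwise independent, each with probability $1/N$. So the new $\ell$ and $\ell'$ have variance $O(N)$. Up to $O(1)$, their means are $N$ and $N/4$ in case (a), and $3N/2$ and $3N/4$ in case (b).

With probability $1-o(1)$, both are within $\sqrt N\ln N$ of their means and no tag is shared by more than $\ln N$ original threads. By (2), some assignment of tags has these properties and makes the gate speak on positive cues with probability at most $\alpha+\sqrt{3\alpha/2}+o(1)$. In case (b) this user is steady.

In case (a) we reorder the times, which does not affect the gate. For each size, divide the threads of that size into two equal groups, with at most one left over. List all the first groups, then the leftovers, then all the second groups. The leftovers contain at most $r^3$ related pairs, so $|2\ell'-\ell|\le r^3=o(N)$. ∎

**Proof of Theorem 7.** We follow Assouad's hypercube method [15].

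*Construction.* Put $n=N/2$, $m=\lfloor c_1(N/d)^{1/3}\rfloor$ and $\theta=300m$, where $c_1$ is a small constant. A message is either *fresh*, meaning an independent uniform point of $[0,1]$, or one of $dm$ symbols, arranged in $d$ blocks of $m$. For $S\subseteq\{1,\dots,d\}$, the matcher $h_S$ accepts two equal symbols from a block in $S$.

There are four kinds of thread:

- $n/8$ pairs inside the first half;
- $n/8$ pairs with one message in each half;
- $5n/8$ singletons in the first half;
- $7n/8$ singletons in the second half.

Permute the positions uniformly within each half. Then $\ell'=n/4$ and $\Gamma=\ell=N/4$.

Give each symbol $a$ an independent weight $\lambda_a$, gamma distributed with shape $2$ and scale $\theta$. Give each block $b$ an independent fair bit $\omega_b$. A singleton equals $a$ with probability $\lambda_a/n$. If the block of $a$ has bit $1$, a pair equals $(a,a)$ with probability $\lambda_a/n$. If it has bit $0$, a pair equals $(a,\text{fresh})$ or $(\text{fresh},a)$, each with probability $\lambda_a/n$. All remaining probability goes to fresh messages.

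This defines a model satisfying (A1) and (A2) when $p=\sum_a\lambda_a/n\le1/2$. Otherwise we make all messages fresh. When $p\le1/2$,
$$\Gamma P(h_S)=\sum_{b\in S}\omega_bW_b,\qquad W_b=\tfrac12\sum_{a\in b}\lambda_a .$$

*Reduction to Poisson counts.* For each symbol, let $(X_1,X_2)$ count its occurrences in the two halves. Given all these counts, the law of the history does not depend on the bits or the weights. An estimator may therefore be treated as a randomised function of the counts.

A binomial law with success probability $p'$ is within total variation $p'$ of the Poisson law with the same mean [14]. Each thread carries a symbol with probability at most $2p$. For each kind of thread, we can thus replace the multinomial counts of symbol-carrying outcomes by independent Poisson counts. The coupling fails with probability at most $8\mathbb Ep$, where $p>1/2$ counts as a failure.

In the Poisson model the blocks are independent, and so are the symbols given the bits. Write $y=s-1$ and $z=t-1$. Given $\lambda$, the generating function $\mathbb E\,s^{X_1}t^{X_2}$ is $\exp\{\lambda(y+z)\}$ for bit $0$. For bit $1$ it is
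$$\exp\Big\{\frac\lambda8\big[(s^2-1)+(st-1)+5y+7z\big]\Big\}=\exp\{\lambda(y+z)(1+y/8)\}.$$

*The two laws are close.* Let $p_0$ and $p_1$ be the laws of $(X_1,X_2)$ after averaging over $\lambda$. Put $Q=(1-\theta(y+z))^{-1}$, which is a probability generating function, and $\xi=y(1-Q)/8$. Since
$$1-\theta(y+z)(1+y/8)=(1+\xi)/Q,$$
the generating functions of $p_0$ and $p_1$ are $Q^2$ and $Q^2(1+\xi)^{-2}$.

Let $\|\cdot\|$ be the sum of the absolute coefficients of a power series in $s,t$. This norm is submultiplicative, and $\|\xi\|\le1/2$. Expanding in $\xi$, and using $\sum_{i\ge0}(i+3)2^{-i}=8$, gives
$$Q^2(1+\xi)^{-2}=Q^2-\tfrac14y(Q^2-Q^3)+R,\qquad\|R\|\le8\|\xi^2Q^2\|\le\tfrac12\|y^2Q^2\| .$$

Relative to the Poisson law with mean $\lambda$, the series $ye^{\lambda y}$ and $y^2e^{\lambda y}$ have densities $X_1/\lambda-1$ and $((X_1-\lambda)^2-X_1)/\lambda^2$. The first has second moment $1/\lambda$, and the second has mean absolute value at most $2/\lambda$. Hence $\|R\|\le\mathbb E[1/\lambda]=1/\theta$.

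The series $Q^3$ is the mixture over a gamma law of shape $3$, whose density relative to shape $2$ is $\lambda/(2\theta)$. The middle term of the expansion therefore has $p_0$-density
$$G=-\tfrac14\,\mathbb E_0\Big[\Big(1-\frac\lambda{2\theta}\Big)\Big(\frac{X_1}\lambda-1\Big)\ \Big|\ X_1,X_2\Big],$$
and
$$\mathbb E_0G^2\le\frac1{16}\,\mathbb E\,\frac{(1-\lambda/(2\theta))^2}\lambda=\frac1{32\theta}.$$

At each point, $p_1-p_0=p_0G+R$, where $R$ now denotes the corresponding coefficient. Considering which of the two terms is larger in absolute value,
$$(\sqrt{p_1}-\sqrt{p_0})^2\le\min\Big\{\frac{(p_1-p_0)^2}{p_0},\ |p_1-p_0|\Big\}\le4p_0G^2+2|R| .$$
So the squared Hellinger distance $\sum(\sqrt{p_1}-\sqrt{p_0})^2$ is at most $3/\theta$. It is subadditive over products, and its square root bounds total variation. The two laws of a whole block are thus within total variation $\sqrt{3m/\theta}=0.1$.

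Any guess of the bits consequently makes at least $0.45d$ errors on average. It makes at least $d/4$ errors with probability at least $4/15$.

*From bits to recall.* Let $\mathcal E$ be the largest error of $\hat D$ over the class. Choose $\hat v\in\mathbb R^d$ to minimise $\max_S|\hat D(h_S)-\sum_{b\in S}\hat v_b|$. Then $|\sum_{b\in S}(\hat v_b-\omega_bW_b)|\le2\mathcal E$ for every $S$, so $\sum_b|\hat v_b-\omega_bW_b|\le4\mathcal E$.

Guess $\omega_b=1$ when $\hat v_b>m\theta/2$. If at least $d/4$ guesses are wrong, then
$$\frac{dm\theta}8\le4\mathcal E+\sum_b|W_b-m\theta| .$$
Each $W_b$ has mean $m\theta$ and variance $m\theta^2/2$. By Markov's inequality, the last sum exceeds $dm\theta/16$ with probability at most $16/\sqrt{2m}$.

We also have $8\mathbb Ep=O(dm^2/N)$. Moreover $\max_hM(h)\le\sum_a(X_1+X_2)^2$, and this sum has mean $O(dm^3)$ in the Poisson model. Choose $c_1$ so small that a failed coupling, and a sum above $N$, each have probability at most $0.02$. Then choose $c$ so small that $d\le cN$ forces $16/\sqrt{2m}\le0.02$.

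With probability at least $4/15-0.06>1/5$, every matcher then has at most $N$ matches and $\mathcal E\ge dm\theta/64$. After decreasing $c$ if necessary, this is at least $c\,d^{1/3}N^{2/3}$. The probability is an average over bits, weights and permutations, so the bound holds for some fixed choice of them. ∎
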